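# A short self-contained proof of the sharp Cramér–Wold theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos, Fraiman and Ransford showed that a probability measure on $\mathbb{R}^d$ whose absolute moments satisfy Carleman's condition is determined by its projections onto any family of lines not contained in a projective hypersurface. We prove this without appeal to the theory of the moment problem or of quasi-analytic functions. The analytic part of the argument consists of multiplying out a finite product of Taylor polynomials of $e^{is}$ and integrating. The same computation gives their two extensions to separable Hilbert spaces, under the same moment condition.

## 1. Introduction

Let $P$ and $Q$ be Borel probability measures on $\mathbb{R}^d$. If their projections agree on every line through the origin, then $P=Q$, by the theorem of Cramér and Wold [6]. In the plane, infinitely many lines are enough when $P$ has bounded support (Rényi [14]) or, more generally, satisfies Carleman's condition (Gilbert [9]). Under the latter condition, Cuesta-Albertos, Fraiman and Ransford [7, Theorem 3.1] found the right requirement in every dimension: the lines should not all lie in one projective hypersurface.

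Their proof shows that $P$ and $Q$ have the same moments, and then quotes the multidimensional Carleman theorem [16, p.19] (see also [8]). All the analysis lies in the quoted result. Even in one dimension, its usual proofs go through a uniqueness theorem for holomorphic functions [3], Jacobi operators, or the Denjoy–Carleman theorem (see [10] and [15, §2.2]).

The most elementary complete route known to us uses Bang's real-variable proof of the Denjoy–Carleman theorem ([1], reproduced in [13, §2]; see also Cohen [5]). There one differentiates the difference of the characteristic functions to all orders and forms a weighted maximum of the derivatives. One then proves a propagation inequality for this maximum and counts its level crossings. Finally, Carleman's inequality converts the resulting series $\sum m_{n-1}/m_n$ into the series $\sum m_n^{-1/n}$ of the hypothesis.

Can these stages be avoided? In §3 we replace all of them by one explicit polynomial. The Taylor polynomial with $n$ terms approximates $e^{its}$ in mean for $t$ up to about $n\,m_n^{-1/n}$. By Cauchy's condensation test, Carleman's condition says exactly that these lengths, for $n=2,4,8,\dots$, have infinite sum. So we multiply together one Taylor polynomial for each such $n$. Because binary expansions are unique, the mean error is bounded by a geometric series.

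In §4, we deduce from the same estimate the two Hilbert-space theorems of [7], without passing through finite-dimensional subspaces. The theorems of this paper are not new. Our contribution is the proof, and chiefly the product in §3, which we have not found in the literature.

## 2. Preliminaries

We collect here the notation and the textbook facts that will be used.

Throughout, $\mathcal{H}$ is $\mathbb{R}^d$ or a real separable Hilbert space, and $P,Q$ are Borel probability measures on $\mathcal{H}$. The characteristic function $\phi_P(x):=\int e^{i\langle x,y\rangle}\,dP(y)$ is continuous and determines $P$ [12, Proposition 7.4.1]. The directions in which the projections agree form the set

$$\mathcal{E}(P,Q):=\{x\in\mathcal{H}:\ \langle x,\cdot\rangle\text{ has the same law under }P\text{ and }Q\}.$$

A *projective hypersurface* in $\mathbb{R}^d$ is the zero set of a non-zero homogeneous polynomial.

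Put $m_n:=\int\|y\|^n\,dP(y)$, so that $m_0=1$. We say that $P$ satisfies *Carleman's condition* if every $m_n$ is finite and $\sum_{n\ge1}m_n^{-1/n}=\infty$. The point mass $\delta_0$ is included, by reading $1/0$ as $\infty$.

Suppose that $P\ne\delta_0$ and that the $m_n$ are finite. They are then positive, and $m_n^{-1/n}$ is non-increasing, by Hölder's inequality. The Cauchy–Schwarz inequality shows that $m_{j+1}/m_j$ is non-decreasing in $j$. Hence so is $m_{j+n}/m_j$, which gives

$$m_{j+n}\le m_j\,\frac{m_{2n}}{m_n}\qquad(0\le j\le n).\tag{1}$$

Lastly, let $T_n(s):=\sum_{j=0}^{n-1}(is)^j/j!$. Taylor's formula and the bound $n!\ge(n/e)^n$ give

$$|T_n(s)-e^{is}|\le\frac{|s|^n}{n!}\le\Big(\frac{e|s|}{n}\Big)^n\qquad(s\in\mathbb{R},\ n\ge1).\tag{2}$$

## 3. The theorem in $\mathbb{R}^d$

Here is the main theorem of [7].

**Theorem 3.1.** *Let $d\ge2$. Two Borel probability measures $P,Q$ on $\mathbb{R}^d$ are equal, provided that:*

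- *$P$ satisfies Carleman's condition;*
- *no projective hypersurface contains $\mathcal{E}(P,Q)$.*

*Remarks.* (i) Nothing is assumed about the moments of $Q$.

(ii) Both hypotheses are sharp, in the sense of [7, Theorems 3.5 and 3.6].

The proof rests on the following lemma, which is a form of Carleman's one-dimensional theorem.

**Lemma 3.2.** *Let $P,Q$ be Borel probability measures on $\mathcal{H}$, with $P$ satisfying Carleman's condition. Let $x\in\mathcal{H}$, and suppose that $X:=\langle x,\cdot\rangle$ has the same finite moments of all orders under $P$ and $Q$. Then $\phi_P(x)=\phi_Q(x)$.*

*Proof.* If $P=\delta_0$, then $\int X^2\,dQ=0$, and both values are $1$. Otherwise, fix $K\ge1$, let $D:=\{2,4,8,\dots,2^K\}$, and define

$$c_n:=n\Big(\frac{m_n}{m_{2n}}\Big)^{1/n},\qquad S:=\sum_{n\in D}c_n,\qquad p(s):=\prod_{n\in D}T_n\Big(\frac{c_ns}{S}\Big).$$

By (2), for real $s$, the factor of $p(s)$ with index $n$ differs from $e^{ic_ns/S}$ by at most $(es/S)^n\,m_n/m_{2n}$. These exponentials have modulus one, and their product is $e^{is}$. Multiplying out, and writing $\sigma(A)$ for the sum of the elements of $A$, we get

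$$|p(s)-e^{is}|\le\sum_{\emptyset\ne A\subset D}\Big(\frac{es}{S}\Big)^{\sigma(A)}\prod_{n\in A}\frac{m_n}{m_{2n}}.$$

Each element of $A$ exceeds the sum of the smaller ones. Applying (1) to the elements of $A$ in increasing order therefore gives $m_{\sigma(A)}\le\prod_{n\in A}(m_{2n}/m_n)$. Also, different sets $A$ have different sums $\sigma(A)$, all of them even. Thus

$$|p(s)-e^{is}|\le\sum_{k\ge1}\Big(\frac eS\Big)^{2k}\frac{s^{2k}}{m_{2k}}\qquad(s\in\mathbb{R}).\tag{3}$$

By hypothesis, $\int p(X)\,dP=\int p(X)\,dQ$, and $\int X^{2k}\,dQ=\int X^{2k}\,dP\le\|x\|^{2k}m_{2k}$. So integrating (3) yields

$$|\phi_P(x)-\phi_Q(x)|\le\int|p(X)-e^{iX}|\,d(P+Q)\le2\sum_{k\ge1}\Big(\frac{e\|x\|}{S}\Big)^{2k}.$$

It remains to check that $S\to\infty$ as $K\to\infty$. Put $b_n:=n\,m_n^{-1/n}$. Then $4c_n=b_{2n}^2/b_n\ge2b_{2n}-b_n$, because $(b_{2n}-b_n)^2\ge0$. Summing over $D$, we obtain

$$4S\ge(b_4+b_8+\dots+b_{2^{K+1}})-b_2.$$

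The right-hand side tends to infinity, by Cauchy's condensation test applied to the divergent series $\sum m_n^{-1/n}$, whose terms are non-increasing. □

*Proof of Theorem 3.1.* Hyperplanes through the origin are projective hypersurfaces, so $\mathcal{E}(P,Q)$ spans $\mathbb{R}^d$. Fix $n\ge1$. The function $\langle x,\cdot\rangle$ belongs to $L^n(Q)$ when $x\in\mathcal{E}(P,Q)$, and hence, by linearity, for every $x$. Therefore

$$x\mapsto\int\langle x,y\rangle^n\,dP(y)-\int\langle x,y\rangle^n\,dQ(y)$$

is a well-defined homogeneous polynomial. It vanishes on $\mathcal{E}(P,Q)$, so it is zero. As $n$ was arbitrary, Lemma 3.2 applies to every $x\in\mathbb{R}^d$. Thus $\phi_P=\phi_Q$, and $P=Q$. □

*Remarks.* (i) The homogeneous polynomial in the last proof is the one used in [7]. Transferring moments through a spanning set of directions is also an idea of [7], and it appears in [4] as well.

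(ii) Advancing by short Taylor steps, controlled by the log-convexity of $(m_n)$, goes back at least to Bang [1]. Products of truncated exponential series, with equal steps and equal degrees, are a standard computational device (see e.g. [2]). The particular features of Lemma 3.2 are the doubling degrees and the step lengths $c_n$. Together they reduce the error analysis to (3).

(iii) It is well known that Carleman's condition permits polynomial approximation in mean [8]. Koehler and Wu [11] obtain quantitative results of this kind by complex-analytic methods.

## 4. The theorems in Hilbert space

We turn to Theorems 4.1 and 4.2 of [7], which we state together. A Borel probability measure on $\mathcal{H}$ is *non-degenerate gaussian* if it gives each $\langle u,\cdot\rangle$ with $u\ne0$ a normal law of positive variance. A *hyperplane* is a closed subspace of codimension one.

**Theorem 4.1.** *Let $P,Q$ be Borel probability measures on a real separable Hilbert space $\mathcal{H}$, with $P$ satisfying Carleman's condition. Each of the following implies that $P=Q$:*

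(a) *$\mu(\mathcal{E}(P,Q))>0$ for some non-degenerate gaussian measure $\mu$ on $\mathcal{H}$;*

(b) *$P$ and $Q$ have the same orthogonal projection onto each of infinitely many hyperplanes.*

The set $\mathcal{E}(P,Q)$ is measurable, since it is the intersection over $t\in\mathbb{R}$ of the closed sets $\{x:\phi_P(tx)=\phi_Q(tx)\}$. Both parts will follow from one lemma, which is essentially Gilbert's theorem [9].

**Lemma 4.2.** *Suppose that $P$ satisfies Carleman's condition, and let $x,z\in\mathcal{H}$. If $z+tx\in\mathcal{E}(P,Q)$ for infinitely many real $t$, then $\phi_P(x)=\phi_Q(x)$.*

*Proof.* Fix $n\ge1$. Using two such values of $t$, we see that $\langle x,\cdot\rangle$ and $\langle z,\cdot\rangle$ belong to $L^n(Q)$. The polynomial $t\mapsto\int\langle z+tx,y\rangle^n\,d(P-Q)(y)$ has infinitely many zeros. Its coefficient of $t^n$, namely $\int\langle x,y\rangle^n\,d(P-Q)(y)$, is therefore zero. Now apply Lemma 3.2. □

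*Proof of Theorem 4.1.* (a) Let $Z$ have law $\mu$ and covariance operator $C$. As $C$ is self-adjoint and injective, its range is dense. By continuity, it thus suffices to prove that $\phi_P(x)=\phi_Q(x)$ when $x=Cu$ with $u\ne0$.

We use the usual gaussian regression. Set $\xi:=\langle u,Z\rangle/\langle Cu,u\rangle$ and $W:=Z-\xi x$. The variables $\xi$ and $\langle v,W\rangle$ $(v\in\mathcal{H})$ are jointly gaussian, and

$$\operatorname{Cov}\big(\xi,\langle v,W\rangle\big)=\frac{\langle Cu,v\rangle-\langle x,v\rangle}{\langle Cu,u\rangle}=0.$$

So $\xi$ and $W$ are independent. Since $W+\xi x\in\mathcal{E}(P,Q)$ with positive probability, Fubini's theorem provides $z\in\mathcal{H}$ such that $z+\xi x\in\mathcal{E}(P,Q)$ with positive probability. The law of $\xi$ has no atoms, so Lemma 4.2 applies.

(b) Let $L_1,L_2,\dots$ be distinct hyperplanes on which the projections agree. Each is contained in $\mathcal{E}(P,Q)$, so $\phi_P=\phi_Q$ on their union. If $x$ lies outside this union, write $L_k=u_k^\perp$ with $\langle u_k,x\rangle=1$. The vectors $u_k$ are distinct. By Baire's theorem, used much as in [7, Lemma 4.3], some $z$ lies in none of the hyperplanes $(u_k-u_l)^\perp$ with $k\ne l$. The numbers $t_k:=-\langle u_k,z\rangle$ are then distinct, and $z+t_kx\in L_k$ for all $k$. Lemma 4.2 gives $\phi_P(x)=\phi_Q(x)$ in this case too, and so $P=Q$. □
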